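# Optimal matrix-free solution of interior-point linear systems with Gaussian constraint matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the reduced augmented equation (RAE) of Chai and Toh can be improved when the $m\times n$ constraint matrix $A$ is Gaussian and is accessed through matrix-vector products. We assume exact arithmetic, that $n/m$ is bounded away from $1$ and $\infty$, and that the diagonal scaling $D$ and the right-hand side are independent of $A$. No clustering of $D$ is assumed. After a scalar normalization, the RAE has condition number of order $1/s$ with any prescribed constant probability, where $s$ is an explicit function of $D$. For every $D$ and every nonzero right-hand side, a small relative error $\varepsilon$ requires order $\min\{m,s^{-1}\log(1/\varepsilon)\}$ products, even for adaptive randomized algorithms. This bound is attained by an unpreconditioned Krylov method on the RAE, or by reading all of $A$. The proof also gives the lower bound $c\min\{N,\kappa\log(1/\varepsilon)\}$ for symmetric systems of order $N$ and condition number at most $\kappa$. Finally, the Chai–Toh preconditioner with leading block $sI$ gives a bounded eigenvalue ratio in the same model. On a family of central points with barrier parameter $\mu\in[m^{-2},1]$, the best scale for this block is $\sqrt\mu$.

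## 1 Introduction

Each step of an interior-point method (IPM) for linear programming (LP) solves a linear system built from the constraint matrix $A$ and a positive diagonal matrix $D$. Chai and Toh [4] proposed to solve it through a reduced augmented equation (RAE). Suppose that the entries of $D$ form two clusters of orders $\mu$ and $1/\mu$, where $\mu$ is the barrier parameter. They showed that the RAE then has condition number $O(1/\mu)$, whereas that of the normal equations can be of order $1/\mu^2$. They also analyzed a block preconditioner for the RAE.

These results concern the limit $\mu\to0$ for a fixed problem. They do not cover scalings without two clusters, and they leave open whether another formulation could do better. Greif, Moulding and Orban [9] and Morini, Simoncini and Tani [11] later gave eigenvalue bounds for other formulations. Bergamaschi et al. [2] analyzed preconditioners that keep only the heavily weighted columns of a regularized problem. A comparison with all formulations at once requires a lower bound on the number of products with $A$ and $A^T$.

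Such bounds are known for general systems of order $N$ and condition number $\kappa$. Braverman, Hazan, Simchowitz and Woodworth [3] used Wishart matrices to show that randomized algorithms can need $N/(\log^2N\log\log N)$ products, up to a constant. Wu and Fang [16] gave a version for indefinite systems with the same logarithmic loss. Dereziński, Epperly and Meyer [8] proved the sharp order $\kappa\log(1/\varepsilon)$ for relative residual $\varepsilon$. Their argument needs $N$ to exceed $\kappa^6$, and they raise the question of smaller dimensions. Shamir [12] gave a short proof in unrestricted dimension, and further bounds for matrices with prescribed spectra are given by Chen et al. [5]. These results construct hard matrices, and so do not give the cost of the IPM system for a given $D$.

In this paper, we find that cost for every $D$ when $A$ is Gaussian, $m$ and $n-m$ are comparable, and $D$ and the right-hand side are independent of $A$. Rescale $D=\mathrm{diag}(d_i)$ so that $\sum_i(1+d_i)^{-1}=m$, and put

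$$
s=\frac1m\Big(1+\sum_{i=1}^n\frac{d_i}{(1+d_i)^2}\Big).
$$

With any prescribed constant probability, the RAE has condition number of order $1/s$, and a Krylov method applied to it has relative error at most $Ce^{-cqs}$ after $q$ products. Our main result, Theorem 1, is that any algorithm using $q\le m/5$ products has relative error at least $ce^{-Cqs}$. Thus the RAE is optimal up to constants for each $D$ separately. The same proof lowers the dimension needed for the bound of [8] to $\kappa\log(\kappa/\varepsilon)$, though without its explicit constant. We also show that $s$ is a suitable scale for the leading block of the preconditioner in [4], and the only one when the RAE retains between $1$ and $m-1$ primal variables.

We use $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $M^+$ for the pseudoinverse and $\kappa(M)$ for the condition number. Fix $\rho\ge2$ and $\delta\in(0,1/2)$. The positive constants $c,C,\varepsilon_0$ depend only on $\rho$ and $\delta$ unless stated otherwise, and $m$ is assumed to exceed such a constant. We write $a\asymp b$ if $cb\le a\le Cb$. In proofs, an estimate holds *typically* if its failure probability can be made smaller than any given positive constant by adjusting the constants. Finitely many such estimates can therefore be combined.

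Section 2 describes the model. Sections 3 and 4 treat the conditioning of the normal equations and of the RAE. The lower bound is proved in section 5. We study the preconditioner in section 6, work out two examples in section 7, and conclude in section 8.

## 2 Problem formulation

For the LP problem $\min\{c^Tx: Ax=b,\ x\ge0\}$, the search direction at a point with primal variables $x>0$ and dual slacks $z>0$ satisfies

$$
\underbrace{\begin{bmatrix}-D&A^T\\A&0\end{bmatrix}}_{\mathcal A}
\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}
=\begin{bmatrix}g\\ r_p\end{bmatrix},\qquad d_i=z_i/x_i. \tag{1}
$$

The matrix of the normal equations is $\mathcal S=AD^{-1}A^T$.

We call a matrix *Gaussian* if its entries are independent $N(0,1/m)$ variables. Throughout, $A\in\mathbb R^{m\times n}$ is Gaussian, $(1+1/\rho)m\le n\le\rho m$, and $D$ and $(g,r_p)\neq0$ are fixed independently of $A$. This situation arises when $x$ and $z$ are chosen first and the LP is built around them, as in the random models of Todd [14].

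We call $D$ *balanced* if the numbers $\tau_i=1/(1+d_i)$ sum to $m$. For every $D$, exactly one multiple $tD$ with $t>0$ is balanced. Replacing $(D,g,\Delta y)$ by $(tD,tg,t\Delta y)$ preserves (1) and amounts to rescaling the objective. We assume that this has been done, and set

$$
k=1+\sum_i\tau_i(1-\tau_i),\qquad s=k/m\in[1/m,\,2]. \tag{2}
$$

A *matrix-free algorithm* knows $D$, $g$ and $r_p$, and learns about $A$ only through products $Av$ and $A^Tu$. It may choose these adaptively and at random, and all other computation is exact and free. Its *relative error* is the Euclidean distance from its output to $(\Delta x,\Delta y)$, divided by $\|(\Delta x,\Delta y)\|$.

**Lemma 2.1** *Let $\zeta\ge1$ and $J=\{i:d_i<\zeta\}$. Then*

$$
\sum_{i\in J}d_i\le(1+\zeta)^2k,\qquad \sum_{i\notin J}d_i^{-1}\le4k,\qquad \big||J|-m\big|\le(1+\zeta)k,\qquad |J|\ge m-\frac n{1+\zeta}.
$$

**Proof.** The first two bounds follow from $\tau_i(1-\tau_i)=d_i/(1+d_i)^2$. For the others, use

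$$
|J|-m=\sum_{i\in J}(1-\tau_i)-\sum_{i\notin J}\tau_i,
$$

together with $\tau_i>1/(1+\zeta)$ on $J$ and $\tau_i\le1/(1+\zeta)\le1/2$ off $J$. □

We shall use four standard facts about an $a\times b$ Gaussian matrix $G$. The first is in [7]. The others are in [10, section 10 and appendix A], the last being due to Chen and Dongarra [6].

- **(G1)** If $a\le b$, all singular values of $\sqrt m\,G$ lie within $\sqrt a+u$ of $\sqrt b$ with probability at least $1-2e^{-u^2/2}$.
- **(G2)** For fixed $M,N$, we have $\mathbb E\|MGN\|\le(\|M\|\|N\|_F+\|M\|_F\|N\|)/\sqrt m$.
- **(G3)** If $b\ge a+2$, then $\mathbb E\|G^+\|_F^2=ma/(b-a-1)$.
- **(G4)** If $b\ge a\ge2$ and $u\ge1$, then $\|G^+\|\le ue\sqrt{mb}/(b-a+1)$ with probability at least $1-1/u$.

In particular, all singular values of $A$ typically lie in $[c,C]$.

## 3 Conditioning of the normal equations

The limiting spectrum of $\mathcal S$ for a fixed distribution of weights is classical [13]. We need estimates that are uniform in the weights. They rest on the Gauss–Markov inequality

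$$
(GX^{-1}G^T)^{-1}\preceq (G^+)^TXG^+, \tag{3}
$$

valid when $X\succ0$ and $G$ has full row rank. It holds because the quadratic form on the left, evaluated at $v$, equals $\min\{x^TXx:Gx=v\}$.

**Lemma 3.1** *Let $G$ be an $a\times b$ Gaussian matrix, let $X\succ0$ be fixed, and let $\lambda_1\le\dots\le\lambda_a$ be the eigenvalues of $GX^{-1}G^T$. For every integer $j\ge2|a-b|+2$,*

$$
\mathbb E\sum_{i>j}\lambda_i^{-1}\le\frac{2m\operatorname{tr}X}{j}.
$$

**Proof.** We may assume $j<a$. Delete $j$ rows of $G$ to obtain $G'$. By interlacing and (3), the sum is at most $\operatorname{tr}\big((G'^+)^TXG'^+\big)$. By rotation invariance and (G3), this has mean

$$
\frac{\operatorname{tr}X}{b}\cdot\frac{m(a-j)}{b-a+j-1}.
$$

Finally, $a-j\le b$ and $b-a+j-1\ge j/2$. □

**Proposition 3.1** *With probability at least $1-\delta$,*

*(a) $\mathcal S\succeq A(D+sI)^{-1}A^T\succeq csI$;*

*(b) $D+s^{-1}A^TA\succeq csI$.*

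**Proof.** (a) We write the matrix as an average over nearly square submatrices. Let $j=\lfloor k-1\rfloor$, so that $k/2\le j+1\le k$, and put

$$
\pi_i=\tau_i+\frac{j}{k-1}\,\tau_i(1-\tau_i).
$$

Then $0<\pi_i\le\min\{1,2\tau_i\}$ and $\sum_i\pi_i=m+j$. The polytope $\{\pi\in[0,1]^n:\sum_i\pi_i=m+j\}$ has integral vertices. Hence there is a random set $J$ of size $m+j$, independent of $A$, that contains each $i$ with probability $\pi_i$. With $\Lambda=\mathrm{diag}(\pi_i(d_i+s))_{i\in J}$, we have

$$
A(D+sI)^{-1}A^T=\mathbb E_J\big[A_J\Lambda^{-1}A_J^T\big]. \tag{4}
$$

Since $\tau_id_i=1-\tau_i$, we get $\|\Lambda\|\le4$ and

$$
\mathbb E\operatorname{tr}\Lambda=\sum_i\pi_i^2(d_i+s)\le4(k-1)+s(m+j)\le6k.
$$

Let $M=A_J^+$. By (G4), typically $\|M\|\le Cm/k$. Interlacing gives $\|M\|_F^2\le2\|M\|^2+\|M'\|_F^2$, where $M'$ is the pseudoinverse of $A_J$ with two rows deleted. So (G3) shows that typically $\|M\|_F^2\le Cm^2/k$.

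Given $J$, the matrix $M$ has the law of $OM$, where $O$ is an independent Haar orthogonal matrix. We compare $O$ with a Gaussian matrix, as in [15]. A square Gaussian matrix of order $m+j$ factors as $Z=O|Z|$ with independent factors, where $|Z|=(Z^TZ)^{1/2}$. The mean of $|Z|$ is a multiple of $I$, and the multiple is at least $c$ because $\operatorname{tr}|Z|\ge\|Z\|_F^2/\|Z\|$. Jensen's inequality and (G2) now give

$$
\mathbb E_O\|\Lambda^{1/2}OM\|\le\frac C{\sqrt m}\Big(\|M\|_F+\sqrt{\operatorname{tr}\Lambda}\,\|M\|\Big).
$$

The right side is typically at most $C\sqrt{m/k}$. By (3), the inequality $A_J\Lambda^{-1}A_J^T\succeq csI$ therefore holds typically in the pair $(A,J)$. By Markov's inequality, for a typical $A$ it holds with conditional probability at least $1/2$. Now (4) proves (a).

(b) The matrix $D^{-1}$ is balanced for $n-m$ rows and has the same value of $k$. Also, the null space of $A$ has the law of the row space of an $(n-m)\times n$ Gaussian matrix. Put $s'=k/(n-m)\asymp s$ and $\Omega=(D^{-1}+s'I)^{-1}$. Part (a) for $n-m$ rows and (G1) show that typically

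$$
x_0^T\Omega x_0\ge cs\|x_0\|^2\quad\text{whenever }Ax_0=0.
$$

Write any $x$ as $x_0+x_1$, with $x_0$ in the null space and $x_1$ orthogonal to it. Since $\Omega\preceq D$ and $\Omega\preceq I/s'$,

$$
cs\|x_0\|^2\le2x^TDx+2\|x_1\|^2/s'.
$$

The result follows from $\|x_1\|\le C\|Ax\|$ and $s\le2$. □

## 4 Reduced augmented system

Let $D_1$ contain the $n_1$ entries of $D$ that are smaller than $1$, and let $D_2$ contain the rest. Partition $A$, $g$ and $\Delta x$ accordingly, and put $F=I+D_1$. The RAE of [4, Lemma 4.1], with its free diagonal parameter equal to $I$, is

$$
\underbrace{\begin{bmatrix}H&B\\B^T&-D_1\end{bmatrix}}_{K}
\begin{bmatrix}\Delta y\\F^{-1/2}\Delta x_1\end{bmatrix}
=\begin{bmatrix}r_p+A\,\mathrm{diag}(F^{-1},D_2^{-1})g\\F^{-1/2}g_1\end{bmatrix}, \tag{5}
$$

where $B=A_1F^{-1/2}$ and $H=A\,\mathrm{diag}(F^{-1},D_2^{-1})A^T$. The remaining unknown is $\Delta x_2=D_2^{-1}(A_2^T\Delta y-g_2)$. A product with $K$ costs one product with $A$ and one with $A^T$. We write $\mathcal S_i=A_iD_i^{-1}A_i^T$ for $i=1,2$.

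To solve $Kw=f$ we use Craig's method, which applies conjugate gradients to $K^2v=f$ and returns $Kv$.

**Proposition 4.1** *With probability at least $1-\delta$, we have $\|K\|\le C$ and $\|K^{-1}\|\le C/s$. On this event, Craig's method for (5), using $q$ products with $A$ or $A^T$, has relative error at most $Ce^{-cqs}$.*

**Proof.** Assume that $\|A\|\le C$ and that the conclusions of Proposition 3.1 hold. The bound on $\|K\|$ is clear. We have

$$
K=\begin{bmatrix}I&A_1F^{-1}\\0&F^{-1/2}\end{bmatrix}K_0\begin{bmatrix}I&0\\0&F^{1/2}\end{bmatrix},\qquad
K_0=\begin{bmatrix}\mathcal S_2&A_1\\A_1^T&-D_1\end{bmatrix}.
$$

The outer factors and their inverses are bounded. It is therefore enough to show that an eigenvalue $\lambda\in[-s,s]$ of $K_0$ satisfies $|\lambda|\ge cs$. Let $(y,x)$ be its eigenvector, so that

$$
\mathcal S_2y+A_1x=\lambda y,\qquad A_1^Ty-D_1x=\lambda x.
$$

If $\lambda\ge0$, then $x=(D_1+\lambda I)^{-1}A_1^Ty$ and $y\ne0$. Hence

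$$
\lambda\|y\|^2\ge y^TA(D+sI)^{-1}A^Ty\ge cs\|y\|^2.
$$

If $\lambda<0$, then $x\neq0$. The vector $\hat x=(x,D_2^{-1}A_2^Ty)$ satisfies $A\hat x=\lambda y$. Multiplying the two equations by $y^T$ and $x^T$ and subtracting gives

$$
|\lambda|\|x\|^2=\hat x^TD\hat x+\|A\hat x\|^2/|\lambda|\ge cs\|\hat x\|^2\ge cs\|x\|^2.
$$

This proves the bound on $\|K^{-1}\|$.

After $j$ steps, the usual conjugate gradient estimate bounds the relative Euclidean error of Craig's method by $2e^{-2j/\kappa(K)}$. Each step costs four products. Two more form the right-hand side and recover $\Delta x_2$. Passing from the unknowns of (5) to $(\Delta x,\Delta y)$ multiplies the error by at most $C$. □

## 5 Lower bound for matrix-free algorithms

We first study a more general system. Let $G$ be an $m\times p$ Gaussian matrix with $m/2\le p\le\rho m$. For fixed symmetric matrices $X\succ0$ and $Y\succeq0$, put

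$$
L=\begin{bmatrix}Y&G\\-G^T&X\end{bmatrix},\qquad\Gamma=L^{-1}.
$$

Let $\ell$ be any number with

$$
1+|m-p|+\operatorname{tr}X+\operatorname{tr}Y\le\ell\le\beta m, \tag{6}
$$

and let $\alpha=\ell/m$. In sections 5.1 and 5.2, constants may also depend on $\beta$, but not on $\ell$. Exchanging the two blocks gives a matrix of the same form, with $(G,X,Y)$ replaced by $(-G^T,Y,X)$.

Consider a deterministic adaptive sequence of queries $G^Tu$ and $Gv$. Let $U$ and $V$ be the spans of the vectors $u$ and $v$ used. We may assume that the queries on each side are orthonormal. Let $P_1$ and $P_2$ be the orthogonal projectors onto $U^\perp$ and $V^\perp$. We also regard them as acting on $\mathbb R^{m+p}$, and put $P=P_1+P_2$.

We use the usual Gaussian conditioning principle, as in [1, 3]. The answers determine $G-P_1GP_2$, and given the answers, $P_1GP_2$ is Gaussian as a map from $V^\perp$ to $U^\perp$. This follows by induction, since each new query reveals one row or column of that block.

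We shall show that the unexplored part of $\Gamma$ stays large. As a consequence, one query captures on average only a fraction $O(\alpha)$ of the squared norm of the unexplored part of the solution.

### 5.1 The unexplored part of the inverse

We measure the size of a matrix $M$ with singular values $\sigma_i$ by

$$
\phi(M)=\sum_i\min\{1,\alpha^2\sigma_i^2\}.
$$

Multiplication by an orthogonal projector does not increase $\phi$. By interlacing, a perturbation of rank one decreases it by at most $1$.

**Lemma 5.1** *Let $\gamma\sim N(0,I/m)$. For any fixed vector $a$ and any fixed $M$ with $\phi(M)>2$,*

$$
\mathbb E\|a+M\gamma\|^{-2}\le\frac{m\alpha^2}{\phi(M)-2}.
$$

**Proof.** For $t\ge0$, Gaussian integration gives

$$
\mathbb E\,e^{-tm\alpha^2\|a+M\gamma\|^2}\le\prod_i(1+2t\alpha^2\sigma_i^2)^{-1/2}\le(1+2t)^{-\phi(M)/2}.
$$

The second step uses $1+2t\lambda\ge(1+2t)^\lambda$ for $0\le\lambda\le1$. Now integrate over $t$. □

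**Lemma 5.2** *Suppose that $Y\succ0$ and that at most $m/4$ queries are made. With probability at least $1-\delta$,*

$$
\phi(P\Gamma P_1)\ge c\ell,\qquad\phi(P\Gamma P_2)\ge c\ell,\qquad\|\Gamma\|\ge c/\alpha.
$$

**Proof.** *Step 1: regularization.* Put $Y'=Y+\alpha P_1$ and $X'=X+\alpha P_2$. The matrix $R=P(L+\alpha P)^{-1}P$ has diagonal blocks

$$
R_1=P_1(Y'+GX'^{-1}G^T)^{-1}P_1,\qquad R_2=P_2(X'+G^TY'^{-1}G)^{-1}P_2.
$$

Both are positive semidefinite with norm at most $1/\alpha$. The resolvent identity gives

$$
P\Gamma P=(I+\alpha P\Gamma P)R.
$$

The symmetric part of $L$ is positive definite, and hence so is that of $\Gamma$. Thus $I+\alpha P\Gamma P$ does not shorten any vector. It follows that each singular value of $P\Gamma P_i$ is at least the corresponding eigenvalue of $R_i$.

*Step 2: upper bounds.* We have $Y'+GX'^{-1}G^T\succeq G(X+\alpha I)^{-1}G^T$. The right side does not involve the queries, and $\operatorname{tr}(X+\alpha I)\le(1+\rho)\ell$. Lemma 3.1 gives, for integers $j\ge2\ell$,

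$$
\mathbb E\sum_{i>j}\lambda_i(R_1)\le Cm\ell/j, \tag{7}
$$

where the eigenvalues are now in decreasing order. Taking $j=\lceil2\ell\rceil$ and using $\|R_1\|\le1/\alpha$, we obtain $\mathbb E\operatorname{tr}R_1\le Cm$. The same bounds hold for $R_2$.

*Step 3: an upper bound on one trace gives a lower bound on the other.* Condition on the answers, denoted by $\mathcal F$. Let $u$ be a unit vector orthogonal to $U+GV$. Then $\gamma=G^Tu$ has law $N(0,P_2/m)$ and is independent of $(I-uu^T)G$.

Let $N$ be the inverse of the compression of $Y'$ to $u^\perp$, extended by zero on $u$, and put $M=X'+G^TNG$. Then

$$
\begin{aligned}
\frac1{u^TR_1u}&=\min_{y\perp u}\Big\{(u+y)^TY'(u+y)+\|X'^{-1/2}(\gamma+G^Ty)\|^2\Big\}\\
&\le2u^TY'u+2\min_{y\perp u}\Big\{y^TY'y+\|X'^{-1/2}(\gamma+G^Ty)\|^2\Big\}\\
&=2u^TYu+2\alpha+2\gamma^TM^{-1}\gamma .
\end{aligned} \tag{8}
$$

The matrix $M$ is conditionally independent of $\gamma$. Moreover, $Y'^{-1}-N$ is positive semidefinite of rank one. So $P_2M^{-1}P_2-R_2$ is positive semidefinite of rank at most one. Its norm is at most $1/\alpha\le m$, because $M\succeq\alpha P_2$. Hence

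$$
\mathbb E[\gamma^TM^{-1}\gamma\mid\mathcal F]\le1+\mathbb E[\operatorname{tr}R_2\mid\mathcal F]/m.
$$

Sum (8) over an orthonormal basis of $(U+GV)^\perp$, whose dimension $r$ is at least $m/4$. The inequality between the arithmetic and harmonic means gives

$$
\mathbb E\Big[\frac{r^2}{\operatorname{tr}R_1}\,\Big|\,\mathcal F\Big]\le2\operatorname{tr}Y+2r\Big(\alpha+1+\frac{\mathbb E[\operatorname{tr}R_2\mid\mathcal F]}m\Big).
$$

By Step 2, $\mathbb E[1/\operatorname{tr}R_1]\le C/m$. The same argument applies to $R_2$, since $(V+G^TU)^\perp$ has dimension at least $p-m/4\ge m/4$.

*Step 4: conclusion.* By Markov's inequality, typically $\operatorname{tr}R_1\ge2c_1m$ for a constant $c_1>0$. Take $j=\lceil C_1\ell\rceil$ with $C_1$ large. By (7), the eigenvalues after the $j$th typically sum to at most $c_1m$. The first $j$ then sum to at least $c_1m$, so

$$
\phi(R_1)\ge\alpha^2(c_1m)^2/j\ge c\ell,\qquad\|R_1\|\ge c_1m/j\ge c/\alpha.
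$$

The same holds for $R_2$, and Step 1 completes the proof. □

### 5.2 The progress made by one query

**Proposition 5.1** *Assume (6), and that $L$ is almost surely nonsingular. Let $w=L^{-1}f$ for a fixed vector $f$. After $q\le m/4$ adaptive queries, with probability at least $1-\delta$,*

$$
\operatorname{dist}(w,U\times V)\ge e^{-Cq\ell/m}\|w\|\qquad\text{and}\qquad\|L^{-1}\|\ge cm/\ell.
$$

**Proof.** Suppose first that $Y\succ0$. Let $c_0$ be the constant of Lemma 5.2 for the parameters $\delta/2$ and $\beta+1$. Replacing $\ell$ by $\ell+8/c_0$ affects only the constants in the claim, so we may assume $c_0\ell\ge8$. Let $\mathcal E$ be the event of that lemma after the last query. On $\mathcal E$ the second assertion holds.

Consider the $i$th query, say $G^Tu$; the other case is symmetric. Let $P$ and $P'$ be the projectors just before and after it. Put $e=(u,0)$ and $\omega=e^Tw$, so that

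$$
\|Pw\|^2=\omega^2+\|P'w\|^2. \tag{9}
$$

The inverse of the compression of $L$ to $e^\perp$, extended by zero, is

$$
\Gamma_u=\Gamma-\frac{\Gamma ee^T\Gamma}{e^T\Gamma e}.
$$

Condition on the previous answers and on $(I-uu^T)G$. This fixes $\Gamma_u$, while $Le=a_0-P_2\gamma$ with $a_0$ fixed and $\gamma\sim N(0,I/m)$. Projecting $Lw=f$ onto $e^\perp$ gives

$$
P'w=P'\Gamma_uf-\omega P'\Gamma_u(a_0-P_2\gamma).
$$

Let $\Pi$ be the orthogonal projector onto the complement of the fixed vector $P'\Gamma_uf$. Applying $\Pi$, we obtain

$$
\|P'w\|\ge|\omega|\,\|a+M\gamma\|,\qquad M=\Pi P'\Gamma_uP_2, \tag{10}
$$

where $a$ and $M$ are fixed by the conditioning.

Define $\xi_i=\|a+M\gamma\|^{-2}$ if $\phi(M)\ge c_0\ell-2$, and $\xi_i=0$ otherwise. Lemma 5.1 gives $\mathbb E\xi_i\le2\alpha/c_0$.

The matrix $M$ differs from $P'\Gamma P_2$ by a matrix of rank at most two, and later queries can only decrease $\phi(P'\Gamma P_2)$. So on $\mathcal E$ the condition $\phi(M)\ge c_0\ell-2$ holds at every step. By (9) and (10), on $\mathcal E$ we have

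$$
\|Pw\|^2\le(1+\xi_i)\|P'w\|^2.
$$

Multiplying over all queries gives $\|w\|^2\le\exp(\sum_i\xi_i)\operatorname{dist}(w,U\times V)^2$. By Markov's inequality, $\sum_i\xi_i\le4q\alpha/(c_0\delta)$ with probability at least $1-\delta/2$. This proves the case $Y\succ0$.

If $Y$ is singular, keep the same queries and apply this case to $Y+\eta I$ and $\ell+1$, along a sequence $\eta\to0$. With probability at least $1-\delta$, the conclusions hold for infinitely many terms of the sequence. They pass to the limit by continuity. □

### 5.3 Optimality of the reduced augmented system

**Theorem 1** *In the model of section 2, fix any balanced $D$ and any nonzero $(g,r_p)$. Each of the following holds with probability at least $1-\delta$.*

*(a) $\kappa(K)\asymp1/s$.*

*(b) Any given matrix-free algorithm that uses $q\le m/5$ products has relative error at least $ce^{-Cqs}$.*

*Consequently, for $0<\varepsilon\le\varepsilon_0$, the least number of products that gives relative error at most $\varepsilon$ with probability at least $1/2$ is*

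$$
\asymp\ \min\{m,\ s^{-1}\log(1/\varepsilon)\}.
$$

**Proof.** (b) Let $J=\{i:d_i<2\rho\}$, and let a prime denote restriction to the complement of $J$. Condition on $A'$ and on the random choices of the algorithm. Put

$$
G=A_J,\qquad X=D_J,\qquad Y=A'D'^{-1}A'^T,\qquad v=D'^{-1}g'.
$$

Eliminating $\Delta x'=D'^{-1}A'^T\Delta y-v$ from (1) gives

$$
Lw=\begin{bmatrix}r_p+A'v\\-g_J\end{bmatrix},\qquad w=(\Delta y,\Delta x_J). \tag{11}
$$

The matrix $L$ is almost surely nonsingular because $\mathcal A$ is. Typically $\|A'\|\le C$. Lemma 2.1 then shows that $|J|\ge m/2$ and that (6) holds with $\ell=Ck$ and constant $\beta$.

Each product with $A$ or $A^T$ can be simulated by one query to $G$. Append two queries that put the algorithm's approximation of $w$ into $U\times V$. Since $q+2\le m/4$ and $s\le2$, Proposition 5.1 shows that the absolute error is typically at least $ce^{-Cqs}\|w\|$.

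It remains to show that typically $\|\Delta x'\|\le C\|w\|$. For this we drop the conditioning. The vector $A'v$ has law $N(0,\|v\|^2I/m)$, so Lemma 5.1 with $M=I$ and $\alpha=1$ gives $\|v\|\le C\|r_p+A'v\|$ typically. By (11), the last norm is at most $C\|w\|$. The formula for $\Delta x'$ now gives the required bound.

(a) The upper bound is Proposition 4.1. Typically all columns of $A$ have squared norm at least $1/2$. Since $H\succeq A\,\mathrm{diag}(\tau_i)A^T$, we then have $\|K\|\ge\operatorname{tr}H/m\ge1/2$.

Up to signs and ordering, $L^{-1}$ is a submatrix of $\mathcal A^{-1}$. So Proposition 5.1 gives $\|\mathcal A^{-1}\|\ge c/s$. On the other hand, (5) and the formula for $\Delta x_2$ give $\|\mathcal A^{-1}\|\le C(1+\|K^{-1}\|)$. As $\|K^{-1}\|\ge1/\|K\|\ge c$, it follows that $\|K^{-1}\|\ge c/s$.

The last assertion follows from (b), Proposition 4.1, and the fact that $m$ products with $A^T$ determine $A$. □

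Proposition 5.1 also has a consequence for general linear systems.

**Corollary 5.1** *There are absolute constants $c,\varepsilon_0,N_0>0$ with the following property. Let $N\ge N_0$ be even and let $\kappa\ge4$. Consider a randomized algorithm that uses $q$ matrix-vector products and succeeds with probability at least $2/3$ on every symmetric system of order $N$ with condition number at most $\kappa$.*

*(a) If success means relative Euclidean error at most $\varepsilon\le\varepsilon_0$, then $q\ge c\min\{N,\kappa\log(1/\varepsilon)\}$.*

*(b) If success means relative residual at most $\varepsilon\le1/2$, and $N\ge\kappa\log(\kappa/\varepsilon)$, then $q+1\ge c\kappa\log(1/\varepsilon)$.*

**Proof.** (a) Take $m=p=N/2$, $X=Y=(4/\kappa)I$ and any $f\ne0$. Changing the sign of the second block row of $L$ gives a symmetric matrix. Its condition number is at most $\kappa$ when $\|G\|\le3$, which holds typically. A product with this matrix costs two queries to $G$. Proposition 5.1 with $\ell=1+8m/\kappa$ shows that, if $2q+2\le m/4$, the relative error is typically at least $ce^{-Cq/\kappa}$.

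(b) Let $j=j_0+\lceil2\log\kappa/\log(1/\varepsilon)\rceil$, where $j_0$ is a constant integer with $2^{-j_0/2}\le\varepsilon_0$. Run $6j$ rounds of iterative refinement. In each round, use one extra product to test the correction, and accept it only if it reduces the residual by the factor $\varepsilon$.

The expected number of rounds needed for $j$ acceptances is at most $3j/2$. So with probability at least $3/4$, the final relative error is at most $\kappa\varepsilon^j\le\varepsilon^{j/2}$. Part (a) gives

$$
6j(q+1)\ge c\min\{N,\ \kappa j\log(1/\varepsilon)\}.
$$

Since $\kappa j\log(1/\varepsilon)\le C\kappa\log(\kappa/\varepsilon)\le CN$, the claim follows. □

**Remark 5.1** *The bound in (a) is sharp in $N$, $\kappa$ and $\varepsilon$ simultaneously. It is attained by Craig's method or by reading the whole matrix.*

## 6 Preconditioning approach

Theorem 1 covers every preconditioner that is built and applied through products with $A$ and $A^T$, provided those products are counted. The preconditioner preferred in [4] instead reads $A_1$ and factors $B^T\widehat H^{-1}B+D_1$, where $\widehat H\succ0$ replaces $H$. It is

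$$
P_c=\begin{bmatrix}\widehat H&B\\B^T&-D_1\end{bmatrix}.
$$

The choices $\widehat H=\mu I$, $\mathrm{diag}(H)$ and $\mu\,\mathrm{diag}(H)$ are analyzed there for clustered $D$. We now determine the effect of the scale of $\widehat H$ for arbitrary $D$.

**Theorem 2** *In the model of section 2, the following hold with probability at least $1-\delta$, simultaneously for all $\theta>0$ and all $\widehat H$ with $\theta I\preceq\widehat H\preceq8\theta I$.*

*(a) The eigenvalues of $P_c^{-1}K$ are positive, and the ratio of the largest to the smallest is at most $C\max\{\theta/s,\ s/\theta\}$.*

*(b) If $1\le n_1<m$, this ratio is at least $c\max\{\theta/s,\ s/\theta\}$, and $\lambda_{\min}(\mathcal S)\asymp s$.*

**Proof.** Let $T=BD_1^{-1}B^T$. Then $H+T=\mathcal S$ and $\tfrac12\mathcal S_1\preceq T\preceq\mathcal S_1$. Taking a Schur complement gives

$$
\det(K-\lambda P_c)=(\lambda-1)^{n_1}\det D_1\,\det\big(\mathcal S-\lambda(\widehat H+T)\big).
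$$

So, in agreement with [4, Theorem 1], the spectrum consists of $n_1$ ones and the eigenvalues of $(\widehat H+T)^{-1}\mathcal S$.

(a) Proposition 3.1(a) gives $\widehat H+T\preceq(1+C\theta/s)\mathcal S$. For the reverse comparison, let $R=(\mathcal S_1+sI)^{-1}$. Lemmas 2.1 and 3.1, with $j=\lceil6k\rceil$, give

$$
\mathbb E\operatorname{tr}R\le j/s+8mk/j\le Cm.
$$

Since $A_2$ is independent of $R$, (G2) and Lemma 2.1 yield

$$
\mathbb E\|R^{1/2}A_2D_2^{-1/2}\|\le\frac{\sqrt{4k/s}+\sqrt{Cm}}{\sqrt m}\le C.
$$

Thus typically $\mathcal S_2\preceq C(\mathcal S_1+sI)$, and so $\mathcal S\preceq C\max\{1,s/\theta\}(\widehat H+T)$. All eigenvalues therefore lie between $c\min\{1,s/\theta\}$ and $C\max\{1,s/\theta\}$.

(b) Choose a unit vector $y$, depending only on $A_1$, with $A_1^Ty=0$. Then

$$
y^T\mathcal Sy=\frac1m\sum_{d_i\ge1}d_i^{-1}\gamma_i^2,
$$

where the $\gamma_i$ are independent standard normal variables. Balancing gives $\sum_{d_i\ge1}\tau_i=m-n_1+\sum_{d_i<1}(1-\tau_i)$. Since $m-n_1\ge1$, this implies $2\sum_{d_i\ge1}\tau_i\ge k$. Hence $k/2\le\operatorname{tr}D_2^{-1}\le4k$.

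A nonnegative combination $Z$ of the $\gamma_i^2$ with mean $1$ satisfies $\mathbb Ee^{-tZ}\le(1+2t)^{-1/2}$. Taking $t=1/\eta$ gives $\Pr(Z\le\eta)\le2\sqrt\eta$. Together with Markov's inequality, this shows that typically $y^T\mathcal Sy\asymp s$. With Proposition 3.1(a), we get $\lambda_{\min}(\mathcal S)\asymp s$.

Finally, $Ty=0$, so the Rayleigh quotient of the pair $(\mathcal S,\widehat H+T)$ at $y$ is $\asymp s/\theta$. Both this quotient and $1$ lie between the extreme eigenvalues of $P_c^{-1}K$, which proves (b). □

**Remark 6.1** *Each diagonal entry of $H$ is a weighted sum of squares of entries of $A$, with weights at most $1$ and mean in $[1,2]$. By Bernstein's inequality, all of them typically lie in $[1/2,4]$. So Theorem 2 applies to $\mathrm{diag}(H)$ with $\theta=1/2$, and to $\mu\,\mathrm{diag}(H)$ with $\theta=\mu/2$.*

## 7 Examples and Discussions

In this section $n=2m$, and all probabilistic statements hold with probability at least $1-\delta$.

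### 7.1 Two clusters

Suppose that, before balancing, $D$ has $m-j$ entries equal to $\mu$ and $m+j$ entries equal to $1/\mu$, where $|j|\le m/2$ and $\mu\le1/4$. After balancing, let $a$ be the value of $1-\tau_i$ on the first cluster and $b$ the value of $\tau_i$ on the second. Then

$$
(m+j)b-(m-j)a=j,\qquad ab=\mu^2(1-a)(1-b).
$$

The second equation shows that one of $a,b$ is at most $1/5$. The first then shows that both are at most $2/5$. Hence

$$
k-1\asymp(m-j)a+(m+j)b=\sqrt{j^2+4(m^2-j^2)ab}\asymp|j|+m\mu.
$$

Theorem 1 gives

$$
\kappa(K)\asymp\frac m{1+|j|+m\mu}.
$$

For $j=0$, the optimal number of products is $\asymp\min\{m,\mu^{-1}\log(1/\varepsilon)\}$. So in this example no matrix-free reformulation removes the factor $1/\mu$, until it becomes cheaper to read all of $A$.

### 7.2 Central points without a gap

Let $\xi_1,\dots,\xi_{2m}$ be the numbers $0,0,\pm1/m,\dots,\pm(m-1)/m$. Define $x,z>0$ by

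$$
x_i-z_i=\xi_i,\qquad x_iz_i=\mu.
$$

Take the LP with right-hand side $Ax$ and cost vector $z$. Then $(x,0,z)$ lies on its central path. The Newton step towards the parameter $\mu/2$ has $r_p=0$ and $g=z/2$, so the assumptions of section 2 hold. Revealing $Ax$ to the algorithm amounts to one product.

**Corollary 7.1** *For this LP and $m^{-2}\le\mu\le1$, the following hold.*

*(a) $\kappa(\mathcal S)\asymp\mu^{-3/2}$ and $\kappa(K)\asymp\mu^{-1/2}$.*

*(b) For $\varepsilon\le\varepsilon_0$, the optimal number of products is $\asymp\min\{m,\mu^{-1/2}\log(1/\varepsilon)\}$.*

*(c) The eigenvalue ratio of $P_c^{-1}K$ is at most $C$ for $\widehat H=\sqrt\mu\,I$. It is $\asymp\mu^{-1/2}$ for each of $\widehat H=\mu I$, $\mathrm{diag}(H)$ and $\mu\,\mathrm{diag}(H)$.*

**Proof.** Changing the sign of $\xi_i$ inverts $d_i$, so $D$ is balanced. Also $n_1=m-1$, and

$$
k=1+2\sum_{j=0}^{m-1}\frac{\mu}{(j/m)^2+4\mu}\asymp1+m\sqrt\mu.
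$$

Thus $s\asymp\sqrt\mu$. The largest weight $1/d_i=x_i^2/\mu$ is $\asymp1/\mu$, so typically $\|\mathcal S\|\asymp1/\mu$. The claims now follow from Theorems 1 and 2 and Remark 6.1. □

**Remark 7.1** *In the experiments of [4, section 8.1], the choice $\sqrt\mu\,I$ was more robust than $\mu I$, and the difference was attributed to rounding. Corollary 7.1 shows that $\sqrt\mu$ can be the best scale even in exact arithmetic. We make no claim about the cause on those test problems.*

## 8 Conclusions

For Gaussian constraint matrices with $m$ comparable to $n-m$, and with scalings and right-hand sides independent of $A$, one parameter $s$ governs the interior-point linear system. It gives the condition number of the RAE, the optimal number of matrix-vector products, and a scale for the leading block of the preconditioner that keeps the eigenvalue ratio bounded. In this model the RAE needs only a scalar normalization and no clustering assumption. No matrix-free method using at most $m/5$ products improves its convergence rate by more than a constant factor.

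Two questions remain: (a) whether the same bounds hold along a whole run of an IPM, where $D$ depends on $A$ through the earlier iterates; (b) whether they extend to sparse random constraint matrices.
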